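# Near-Optimal No-Regret Learning in Real-Valued Nonparametric Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how the regret of deterministic uncoupled learners in general-sum games depends on the sequential fat-shattering dimension. Losses are real-valued and action sets are arbitrary. When all $m$ players use our algorithm for $T$ rounds, each has regret $\tilde O\big(\sqrt m\,(1+\int_0^1\min\{\mathrm{sfat}_\alpha,T\}\,d\alpha)\big)$, where $\mathrm{sfat}_\alpha$ is the dimension of her own loss class. A two-player lower bound shows that the integral is necessary. If $\mathrm{sfat}_\alpha\approx\alpha^{-p}$, the regret is polylogarithmic in $T$ for $p\le 1$ and $\tilde O(T^{1-1/p})$ for $p>1$. This beats the adversarial rate $\sqrt T$ for every $p<2$. The previous fast rate of this kind was $\tilde O(T^{1/4})$, for binary losses [DG22]. Our proof carries the higher-order smoothness argument of [DFG21] over to a chained hierarchy of experts.

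## 1 Introduction

If every player of a repeated game has regret $o(T)$, the empirical distribution of play approaches the set of coarse correlated equilibria [CL06]. Against an adversary, the best possible regret is of order $\sqrt T$. Learners who face each other can do much better. This was shown for zero-sum games in [DDK11], and for general-sum games, with regret $O(T^{1/4})$, in [SALS15]. Daskalakis, Fishelson and Golowich [DFG21] then obtained polylogarithmic regret. Their main idea was that self-play makes the losses smooth in time to order $\log T$.

These bounds depend on the number of actions, so they say nothing when an action is a model from an infinite class. Against an adversary, the difficulty of such a class is governed by its Littlestone dimension if losses are binary [Lit88, BPS09]. If losses are real, it is governed by the sequential fat-shattering dimension $\mathrm{sfat}_\alpha$ [RST15].

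Daskalakis and Golowich [DG22] began the study of self-play in this setting. They obtained regret $\tilde O(\sqrt m\,d^{3/4}T^{1/4})$ in binary games of Littlestone dimension $d$. For real-valued general-sum games, we know of no published bound in terms of $\mathrm{sfat}_\alpha$ that improves on the adversarial one. We find the optimal rate for these games. Write
$$\mathcal S_T=\int_0^1\min\{\mathrm{sfat}_\alpha,\,T\}\,d\alpha .$$

**Theorem 1.1** (Abbreviated version of Theorems 3.1 and 3.2). *There is a deterministic uncoupled algorithm which, when used by all players of an $m$-player general-sum game, gives each player regret $O(\sqrt m\,(1+\mathcal S_T)\log^7T)$. Here $\mathcal S_T$ refers to that player's own loss class. For every prescribed growth of $\mathrm{sfat}_\alpha$, all deterministic uncoupled dynamics have regret $\Omega(\mathcal S_T)-O(1)$ in some two-player game.*

**Table 1.** Individual regret in $m$-player general-sum games. The notation $\tilde O$ hides powers of $\log T$.

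| Loss class | Earlier bound | Theorem 3.1 | Theorem 3.2 |
|---|---|---|---|
| Binary, dimension $d\le T$ | $\tilde O(\sqrt m\,d^{3/4}T^{1/4})$ [DG22] | $\tilde O(\sqrt m\,d)$ | – |
| $\mathrm{sfat}_\alpha\le\alpha^{-p}$, $p<1$ | $\tilde O(\sqrt T)$ [RST15] | $\tilde O(\sqrt m)$ | – |
| $\mathrm{sfat}_\alpha\le\alpha^{-1}$ | $\tilde O(\sqrt T)$ [RST15] | $\tilde O(\sqrt m)$ | $\Omega(\log T)$ |
| $\mathrm{sfat}_\alpha\le\alpha^{-p}$, $1<p<2$ | $\tilde O(\sqrt T)$ [RST15] | $\tilde O(\sqrt m\,T^{1-1/p})$ | $\Omega(T^{1-1/p})$ |
| $\mathrm{sfat}_\alpha\le\alpha^{-p}$, $p\ge2$ | $\tilde O(T^{1-1/p})$ [RST15] | $\tilde O(\sqrt m\,T^{1-1/p})$ | $\Omega(T^{1-1/p})$ |

Up to logarithms, $\mathcal S_T$ is also the optimal cumulative loss in *realizable* online regression [DG22]. Self-play is therefore as easy as realizable learning, although no action need have small loss. The last row shows that for $p\ge2$, deterministic self-play gives no polynomial advantage over facing an adversary.

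### 1.1 Related work

For finite games with $n$ actions, the bound of [DFG21] has been sharpened to $O(\sqrt m\log n\log T)$ [Ha26, DEEK26]. Other dynamics remove the dependence on $T$ [LFO26, ALM26, SP26]. Lower bounds for deterministic dynamics in matrix games appear in [Tsu26]. Logarithmic regret is known for finite-dimensional convex games [FAL+22], and [AAD+23] solves infinite games using optimization oracles.

We borrow several ideas. The upwards induction on the order of finite differences, and the use of a chain rule to drive it, are from [DFG21]. Higher-order predictors are used in [LFO26, ALM26], and local polynomial approximation of the losses in [DEEK26]. Our experts build on the version-space experts of [Lit88, BPS09, RST15] and on the restarts of [HW98]. Making such learners proper through a minimax theorem and self-generated counterexamples is due to [HLM21, DG22]. Chained exponential weights go back to [CL99]; see also [CGGG17].

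## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. A *measure* is a finitely supported signed measure, with norm $\|\cdot\|_1$. The set of finitely supported distributions on $S$ is $\Delta(S)$. We identify points with point masses, and we extend functions to measures linearly in each argument.

**No-regret learning in games.** Player $i\in[m]$ has an arbitrary nonempty action set $A_i$ and a loss function $\mathcal L_i:\prod_jA_j\to[0,1]$. In round $t$ she plays $x_i^{(t)}\in\Delta(A_i)$ and observes the function $\ell_i^{(t)}=\mathcal L_i(\cdot,x_{-i}^{(t)})$. Her regret on an interval $J\subseteq[T]$ is
$$\mathrm{Reg}_{i,J}=\sum_{t\in J}\ell_i^{(t)}(x_i^{(t)})-\inf_{a\in A_i}\sum_{t\in J}\ell_i^{(t)}(a).$$

She knows $m$, $T$, and a *loss class* $f_i:A_i\times Z_i\to[0,1]$ such that $\mathcal L_i(a)=f_i(a_i,P_i(a_{-i}))$ for some map $P_i$ into $\Delta(Z_i)$. She need not know $P_i$. The choice $f_i=\mathcal L_i$ is always available and gives the model of [DG22]. The general form also covers players who fit models to data whose distribution depends, in an unknown way, on their competitors' models.

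**Sequential fat-shattering dimension.** Let $f:A\times Z\to[0,1]$, and consider a complete binary tree whose internal nodes carry labels $(z,r)\in Z\times\mathbb R$. A set $V\subseteq A$ *$\alpha$-shatters* the tree if, for each root-to-leaf path, some $a\in V$ has $f(a,z)\ge r+\alpha/2$ at every right turn and $f(a,z)\le r-\alpha/2$ at every left turn. The supremum of the depths of such trees is $\mathrm{sfat}_\alpha(V)$, with $\mathrm{sfat}_\alpha(\emptyset)=-1$. We put $\mathrm{sfat}_\alpha(f)=\mathrm{sfat}_\alpha(A)$ and define $\mathcal S_T(f)$ accordingly.

**Finite differences.** For a sequence $u$, let $\mathrm D_0u=u$ and $(\mathrm D_hu)^{(t)}=(\mathrm D_{h-1}u)^{(t+1)}-(\mathrm D_{h-1}u)^{(t)}$.

## 3 Results

**Theorem 3.1** (Upper bound). *There is an absolute constant $C$ with the following property. Let $T\ge2$, and let all $m$ players use the algorithm of Section 4.2. Then for every player $i$ and every interval $J\subseteq[T]$,*
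$$\mathrm{Reg}_{i,J}\le C\sqrt m\,\big(1+\mathcal S_T(f_i)\big)\log^7T .$$

The bound for player $i$ does not involve the other players' classes. No continuity or convexity is assumed.

Taking $J=[T]$ shows that the average of the product distributions played is a coarse correlated equilibrium up to error $\tilde O(\sqrt m\,(1+\max_i\mathcal S_T(f_i))/T)$. A player can also guard against adversaries by switching to any adversarial learner once her regret exceeds the bound. The bound holds on every prefix, so the switch never occurs in self-play.

**Theorem 3.2** (Lower bound). *Let $d:(0,1]\to\{1,2,\dots,\infty\}$ be non-increasing, and let $T\ge1$. Consider two players with action sets $\mathbb R^{T+1}$. Suppose each $x_i^{(t)}$ is a deterministic function of $\mathcal L_i$ and of both players' earlier mixed strategies. Then there is a game with $\mathrm{sfat}_\alpha(\mathcal L_i)\le d(\alpha)$ for all $i$ and $\alpha$ in which*
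$$\mathrm{Reg}_{1,[T]}+\mathrm{Reg}_{2,[T]}\ \ge\ \frac13\Big(\int_0^1\min\{d(\alpha),T\}\,d\alpha-2\Big).$$

In Theorem 3.2 the players know their own loss functions exactly. They may also signal to each other with unlimited precision through their mixed strategies.

Both results are information-theoretic, and the algorithm is not computationally efficient. The lower bound is a worst case over games with the given dimensions. We do not claim that the factor $\sqrt m\log^7T$ is optimal.

## 4 Proof overview

This section defines the algorithm and states the main lemmas. Full proofs are in the appendix.

To reach $\mathcal S_T$, a player should pay only $\tilde O(\alpha\cdot\mathrm{sfat}_\alpha)$ for scale $\alpha$. This calls for a learning rate of about $1/\alpha$ at that scale, which creates two difficulties.

First, actions that are $\alpha$-close for one player may look entirely different to her opponents. The usual argument, which cancels the players' movements in the sum of their regrets, charges too little for movement at fine scales. Higher-order smoothness avoids that argument.

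Second, sequential dimensions supply no fixed hierarchy of nets. Two experts that were $\alpha$-close on all past data may differ by 1 in the next round, and a learning rate of $1/\alpha$ would then destroy smoothness. We clip such differences, penalize the experts on which clipping matters, and hide the resulting jumps by averaging over delays.

Throughout, set
$$H=\lceil\log T\rceil,\qquad W=2\lceil10^4\sqrt m\,H^4\rceil,\qquad \eta=\frac1{1000HW},$$
$$\delta=H^{-10H},\qquad \Lambda=\ln(1/\delta),\qquad \gamma=\delta^2,\qquad N=\lfloor 1/(4\gamma)\rfloor .$$
Theorem 3.1 is trivial if $W>T$, so assume $W\le T$. Then $H\ge16$, $m\le T^2$ and $\delta H^{2H}\le T^{-32}$.

Fix a player, drop her index, and fix an action $a^0\in A$. Put
$$\alpha_k=2^{-k},\qquad d_k=\mathrm{sfat}_{\alpha_k}(f),\qquad \tau_k=\alpha_k/\eta .$$
If $d_1>T$, then $\mathcal S_T(f)\ge T/2$, and the player simply plays $a^0$ in every round. Otherwise let $K$ be the largest $k\in[H]$ with $d_k\le T$.

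### 4.1 Proper experts

Fix a scale $\alpha$ with $\mathrm{sfat}_\alpha(f)<\infty$, and write $\dim=\mathrm{sfat}_\alpha$. For nonempty $V\subseteq A$, $z\in Z$ and $\sigma=\pm1$, define
$$g_V(z)=\sup\big\{r\in[0,1]:\ \dim\{a\in V:f(a,z)\ge r\}=\dim V\big\},$$
$$V_{z,\sigma}=\{a\in V:\ \sigma\,(f(a,z)-g_V(z))\ge2\alpha\}.$$
An *$\alpha$-cell* is a pair $(V,p)$, with $p\in\Delta(V)$, such that $|f(p,z)-g_V(z)|\le8\alpha$ for all $z$.

**Lemma 4.1.** *For nonempty $V$, we have $\dim V_{z,\sigma}<\dim V$ for all $z,\sigma$. Moreover, there is a finitely supported distribution $\Gamma_V$ on $\alpha$-cells $(V',p)$ with $V'\subseteq V$ such that, for all $a\in V$ and $0<\lambda\le\alpha$,*
$$\mathbb E\big[\mathbf 1\{a\in V'\}\,\lambda^{\dim V'}\big]\ge\lambda^{\dim V}.$$

The *level-$k$ expert* is a Markov chain on $\alpha_k$-cells, started at any fixed cell. Each *step* takes an input $\nu\in\Delta(Z)$. From the cell $(V,p)$, the chain moves as follows.

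- With probability $1-2\gamma$ it stays.
- With probability $\gamma$ it draws a new cell from $\Gamma_A$.
- With probability $\gamma$ it draws $z\sim\nu$ and a uniform sign $\sigma$, and then a new cell from $\Gamma_{V_{z,\sigma}}$. It stays if $V_{z,\sigma}$ is empty.

Fix a comparator $a^\star\in A$. A level-$k$ cell $(V,p)$ *errs* at $z$ if $|f(p,z)-f(a^\star,z)|>10\alpha_k$. A step is a *mistake* if the cell held before the step errs on a set of $\nu$-measure greater than $\alpha_K$.

**Lemma 4.2.** *Fix the inputs, and let $0\le n_0\le n\le N$. Condition on any trajectory of the level-$k$ expert through step $n_0$. With probability at least $\delta^{3(d_k+1)}$, at most $d_k+1$ of the steps $n_0+1,\dots,n$ are mistakes.*

### 4.2 The algorithm

All $K$ experts receive the same inputs. The algorithm never samples them. It keeps the whole law $\pi_k$ of the level-$k$ trajectory $\omega_k$, which has finite support. Write $\omega=(\omega_1,\dots,\omega_K)$. A function of shorter trajectories is also regarded as a function of their extensions.

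**Nested softmin.** For a function $U(\omega)$, let $U_{[K]}=U$ and
$$U_{[k-1]}(\omega_{<k})=-\tau_k\ln\mathbb E_{\omega_k\sim\pi_k}\exp\big(-U_{[k]}(\omega_{\le k})/\tau_k\big).$$
Define a potential and a distribution by
$$\Phi(U)=U_{[0]},\qquad q_U(\omega)=\prod_{k=1}^K\pi_k(\omega_k)\exp\Big(\frac{U_{[k-1]}-U_{[k]}}{\tau_k}\Big).$$
The $k$th factor is the conditional law of $\omega_k$ given $\omega_{<k}$.

**Clipped losses.** Let $g_k(\omega,z)$ be the loss at $z$ of the mixed strategy in the current cell of $\omega_k$, and let $g_0=0$. Let $p(\omega)$ be the strategy in the current cell of $\omega_K$. With $\mathrm{clip}_b$ denoting projection onto $[-b,b]$, set
$$s(\omega,z)=\sum_{k=1}^K\mathrm{clip}_{30\alpha_k}\big(g_k(\omega,z)-g_{k-1}(\omega,z)\big),\qquad E(z)=\{\omega:s(\omega,z)\ne f(p(\omega),z)\}.$$
Note that $|s|\le30$.

**Update.** Initially $U=0$. After observing $\ell^{(t)}$, the player does the following.

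1. She picks any $\mu^{(t)}\in\Delta(Z)$ with $f(\cdot,\mu^{(t)})=\ell^{(t)}$. She adds $s(\cdot,\mu^{(t)})$ to $U$, and then advances the experts one step with input $\mu^{(t)}$.
2. (*Audit.*) While some $z$ has $q_U(E(z))>\delta$, she adds $\tau_K\mathbf 1_{E(z)}$ to $U$, and then advances the experts one step with input $z$.
3. She stores the current $(U,s,p)$ as the *snapshot* $(U_t,s_t,p_t)$.

All arbitrary choices follow a fixed rule.

**Play.** For $t\le0$, set $\mu^{(t)}=\mu^{(1)}$ and $\ell^{(t)}=\ell^{(1)}$. The player predicts by polynomial extrapolation:
$$\hat\mu^{(t)}=\sum_{j=1}^Hc_j\,\mu^{(t-j^2)},\qquad c_j=\prod_{l\in[H]\setminus\{j\}}\frac{l^2}{l^2-j^2},\qquad \hat\ell^{(t)}=f(\cdot,\hat\mu^{(t)}).$$
Square nodes are a classical way to keep the coefficients bounded (cf. [BEK99]). For a measure $\theta$ on $Z$ and $r\ge1$, let
$$\Psi_r(\theta)=\Phi\big(U_r+s_r(\cdot,\theta)\big),\qquad X_r(\theta)=\mathbb E_{\omega\sim q_{U_r+s_r(\cdot,\theta)}}\,p_r(\omega)\in\Delta(A).$$
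Write $\theta_{r,t}=\mu^{(r+1)}+\dots+\mu^{(t)}$. For a round $t>r$, snapshot $r$ recommends
$$y_r^{(t)}=\int_0^1X_r\big(\theta_{r,t-1}+u\,\hat\mu^{(t)}\big)\,du .$$
The integral plays the role of a discrete gradient, as in [MQR99]. For $r\le0$, let $y_r^{(t)}=a^0$. The player's strategy is
$$x^{(t)}=\sum_{j=1}^W\kappa(j)\,y^{(t)}_{t-j},\tag{1}$$
where $\kappa\in\Delta([W])$ is proportional to $\varphi(j)=\exp\big(-16\Lambda\,(j/W-1/2)^2\big)$.

### 4.3 An adversarial regret bound

**Lemma 4.3.** *For any losses of the form $\ell^{(t)}=f(\cdot,\mu^{(t)})$, the algorithm takes fewer than $N$ steps in total. For every interval $J$,*
$$\mathrm{Reg}_J\le B+70HW+T\sum_{t=1}^T\|\ell^{(t)}-\hat\ell^{(t)}\|_\infty,\qquad\text{where}\quad B=90\alpha_KT+\frac{4\Lambda}\eta\sum_{k=1}^K\alpha_k(d_k+1).$$

Each audit step raises $\Phi$, while the trajectories that track $a^\star$ are penalized only at their mistakes. Hence the audit ends. Afterwards the clipped and true losses nearly agree at *every* $z$, including points not yet seen.

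Since audits only raise the potential, the losses telescope for each fixed delay $j$ in (1). We may therefore average over delays with any weights. The Gaussian weights $\kappa$ are chosen for smoothness.

### 4.4 Upwards induction proof overview

A *window* is a set $I$ of at most $H+1$ consecutive integers. For a sequence $u$ of reals or measures indexed by $I$, let
$$\|u\|_I=\sum_{h=0}^{|I|-1}\frac{H^{2h}}{h!}\ \max_{t:\ t,\,t+h\in I}\big\|(\mathrm D_hu)^{(t)}\big\|_1 .$$
The next lemma is a multi-scale counterpart of the boundedness chain rule of [DFG21].

**Lemma 4.4** (Chain rule). *Consider a nested softmin with any finitely supported priors and any temperatures satisfying $\tau_{k-1}=2\tau_k$. Let $v^{(t)}(\omega)=\sum_kv_k^{(t)}(\omega_{\le k})$, where $\|v_k(\omega_{\le k})\|_I\le\beta\tau_k$ for all $k,\omega$, and $\beta\le1/20$. Then for all $U$ and $\omega$,*
$$\big\|\ln\big(q_{U+v}(\omega)/q_U(\omega)\big)\big\|_I\le7K\beta .$$

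The $k$th summand of $s_r$ depends only on $\omega_{\le k}$ and has magnitude at most $30\eta\tau_k$. Therefore
$$v=s_r(\cdot,\theta)\ \text{ has a decomposition as in Lemma 4.4, with }\beta=30\eta\|\theta\|_I.\tag{2}$$

A snapshot responds to partial sums of losses. So control of the losses up to order $h-1$ gives control of the strategies, and hence of the opponents' losses, up to order $h$. To start this induction, we extend every strategy sequence by $x_i^{(t)}=a_i^0$ for $t\le0$, which agrees with (1).

**Lemma 4.5.** *If all players use the algorithm, then for all $i$ and all $t\le T-H$,*
$$\|(\mathrm D_H\ell_i)^{(t)}\|_\infty\le2\sqrt H\cdot H!/H^{2H}.$$

Lemma 4.5 makes the prediction errors in Lemma 4.3 negligible, which yields Theorem 3.1.

### 4.5 Lower bound proof overview

We use pointer chasing, a standard source of round lower bounds [NW93]. Actions are paths in a tree, and the two loss functions encode alternate pointers along one distinguished path. As in the game "guess the larger number" [HLM21], the player who follows this path less far loses. The tree has continuum branching. The diagonal argument of König's theorem on cardinals then shows that real-valued messages reveal only one pointer per round.

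## A Proofs for Section 4.1

### A.1 Preliminary lemmas

Fix a nonempty $V$, and let $d=\dim V<\infty$.

**Lemma A.1.** *For all $z$ and $\sigma$, $\dim V_{z,\sigma}<d$.*

*Proof.* For $\sigma=1$, this follows from the definition of $g_V$. The set $\{a\in V:f(a,z)\ge g_V(z)-\alpha\}$ has dimension $d$. If $V_{z,-1}$ also had dimension $d$, we could join the two shattered trees under the root $(z,g_V(z)-3\alpha/2)$. This would give $\dim V\ge d+1$. ∎

The next lemma is a single-scale version of the minimax theorems of [HLM21, DG22]. Let $Y=Z\times\{\pm1\}$ and $G(a,(z,\sigma))=\sigma(f(a,z)-g_V(z))$.

**Lemma A.2.** *Either (i) some $p\in\Delta(V)$ has $G(p,y)\le8\alpha$ for all $y\in Y$, or (ii) some $\nu\in\Delta(Y)$ has $G(a,\nu)\ge3\alpha$ for all $a\in V$.*

*Proof.* Suppose both fail. The minimax theorem holds for a bounded game in which one side has finitely many actions. So for each finite subset of $V$, some $\nu$ has $G(\cdot,\nu)\ge7.75\alpha$ on that subset. Likewise, for each finite subset of $Y$, some $p$ has $G(p,\cdot)\le3.25\alpha$ on that subset. Alternating these choices gives $p_1,\nu_1,p_2,\nu_2,\dots$ with
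$$G(p_i,\nu_j)\ge7.75\alpha\ \text{ for } i\le j,\qquad G(p_i,\nu_j)\le3.25\alpha\ \text{ for } i>j .$$

Draw $i$ uniformly from $[2^n]$ and locate it by binary search, using queries "is $i\le j_t$?". The answers $\epsilon_t=\pm1$ are independent and uniform, and $j_t$ depends only on $\epsilon_{<t}$. By construction, $\epsilon_t(G(p_i,\nu_{j_t})-5.5\alpha)\ge2.25\alpha$. Draw $y_j\sim\nu_j$ independently of $i$. By averaging, some fixed choice of the $y_j$ satisfies
$$\mathbb E_\epsilon\sup_{a\in V}\sum_{t=1}^n\epsilon_t\,G(a,y_{j_t})\ge2.25\,\alpha n.\tag{3}$$

Write $y_{j_t}=(z_t,\sigma_t)$. Given $a\in V$, start with $V_1=V$. If $a\in(V_t)_{z_t,\sigma}$ for some $\sigma$, let $V_{t+1}$ be that set. Otherwise let $V_{t+1}=V_t$, and note that then $|f(a,z_t)-g_{V_t}(z_t)|<2\alpha$.

By Lemma A.1 the set changes at most $d$ times. So there are at most $(2n+1)^d$ patterns of times and signs of changes. For each fixed pattern, with the convention $g_\emptyset=0$, the sum $\sum_t\epsilon_t\sigma_t(g_{V_t}(z_t)-g_V(z_t))$ is a martingale with increments bounded by 1. The sub-Gaussian maximal inequality bounds the left side of (3) by
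$$2\alpha n+d+\sqrt{2nd\ln(2n+1)}.$$
This contradicts (3) for large $n$. ∎

### A.2 Proof of Lemma 4.1

The first claim is Lemma A.1. For the second, we use induction on $d$.

In case (i) of Lemma A.2, $(V,p)$ is a cell, and we let $\Gamma_V$ be its point mass.

In case (ii), since $G\le1$, each $a\in V$ lies in $V_{z,\sigma}$ with probability at least $\alpha$ over $(z,\sigma)\sim\nu$. In particular $d\ge1$. Define $\Gamma_V$ by drawing $(z,\sigma)\sim\nu$ conditioned on $V_{z,\sigma}\neq\emptyset$, and then drawing from $\Gamma_{V_{z,\sigma}}$. By induction, the expectation in the lemma is at least $\alpha\lambda^{d-1}\ge\lambda^d$. ∎

### A.3 Proof of Lemma 4.2

Assume $n>n_0$, and let $\lambda=\gamma\alpha_K/2$, so that $\delta^3\le\lambda\le\alpha_k$. Let $V_l$ be the set held after step $l$. For $l>n_0$, let $F_l$ be the event that

- $a^\star\in V_{l'}$ for $n_0<l'\le l$, and
- $\dim V_{l'}\le\dim V_{l'-1}-\mathbf 1\{\text{step }l'\text{ is a mistake}\}$ for $n_0+1<l'\le l$.

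On $F_n$ there are at most $d_k+1$ mistakes. Put $M_l=\mathbf 1_{F_l}\lambda^{\dim V_l}$. The move to $\Gamma_A$ gives $\mathbb EM_{n_0+1}\ge\gamma\lambda^{d_k}$.

Now condition on a history in $F_{l-1}$. If step $l$ is not a mistake, staying contributes $(1-2\gamma)M_{l-1}$ to the expectation of $M_l$. If it is a mistake, we use the third type of move. Whenever the cell errs at $z$, we have $|f(a^\star,z)-g_{V_{l-1}}(z)|>2\alpha_k$, so $a^\star\in(V_{l-1})_{z,\sigma}$ for one sign $\sigma$. By Lemma 4.1, this move contributes at least
$$\gamma\cdot\frac{\alpha_K}2\cdot\lambda^{\dim V_{l-1}-1}=M_{l-1}.$$
Thus $\Pr[F_n]\ge\mathbb EM_n\ge(1-2\gamma)^N\gamma\lambda^{d_k}\ge\gamma\lambda^{d_k}/2\ge\lambda^{d_k+1}$. ∎

## B Proofs for Section 4.3

### B.1 Preliminary lemmas

**Lemma B.1.** *The nested softmin has the following properties.*

*(a) $\Phi$ is monotone, and $\Phi(U+c)=\Phi(U)+c$ for constants $c$. If $U$ depends only on the first $n_0$ steps, then further steps do not change $\Phi(U)$. Given the first $n_0$ steps, the later ones have the same law under $q_U$ as under the prior.*

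*(b) For $q=q_{U+uv}$,*
$$\frac d{du}\Phi(U+uv)=\mathbb E_qv,\qquad \frac d{du}\ln q(\omega)=\sum_{k=1}^K\frac{\mathbb E_q[v\mid\omega_{<k}]-\mathbb E_q[v\mid\omega_{\le k}]}{\tau_k}.$$

*(c) Let $U$ depend only on the first $n_0$ steps. Let $G_k$ be a set of level-$k$ trajectories whose $\pi_k$-probability, given any first $n_0$ steps, is at least $e^{-b_k}$. If $U'\le U+c$ on $G_1\times\dots\times G_K$, then $\Phi(U')\le\Phi(U)+c+\sum_k\tau_kb_k$.*

*Proof.* All three parts follow by induction from $k=K$ down to $k=0$.

For (a), each operation $U_{[k]}\mapsto U_{[k-1]}$ is monotone and commutes with adding constants. It also preserves dependence on only the first $n_0$ steps. So the density of $q_U$ with respect to the prior depends only on those steps.

For (b), differentiating the recursion gives $\frac d{du}(U+uv)_{[k]}=\mathbb E_q[v\mid\omega_{\le k}]$.

For (c), suppose $U'_{[k]}\le U_{[k]}+c'$ on $G_1\times\dots\times G_k$. Then on $G_1\times\dots\times G_{k-1}$,
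$$\mathbb E_{\pi_k}e^{-U'_{[k]}/\tau_k}\ge e^{-c'/\tau_k}\,\mathbb E_{\pi_k}\big[\mathbf 1_{G_k}e^{-U_{[k]}/\tau_k}\big]\ge e^{-c'/\tau_k-b_k}\,\mathbb E_{\pi_k}e^{-U_{[k]}/\tau_k}.$$
Hence $U'_{[k-1]}\le U_{[k-1]}+c'+\tau_kb_k$ there. ∎

**Lemma B.2.** *Let $U$ and $U'$ be the algorithm's functions after $n_0$ and $n$ steps, where $n_0\le n\le N$. Let $J'$ be the set of rounds whose losses were added in between. Then for every $a^\star$,*
$$\Phi(U')-\Phi(U)\le\sum_{t\in J'}\ell^{(t)}(a^\star)+B .$$

*Proof.* Fix $\omega$ and $z$. If levels $1,\dots,j-1$ do not err at $z$, then $|g_k-g_{k-1}|\le30\alpha_k$ for $k<j$. So the first $j-1$ summands of $s$ add up to $g_{j-1}$.

If no level errs, it follows that $\omega\notin E(z)$ and $|s(\omega,z)-f(a^\star,z)|\le10\alpha_K$. If $j$ is the first level that errs, then
$$|s(\omega,z)-f(a^\star,z)|\le10\alpha_{j-1}+\sum_{k\ge j}30\alpha_k\le80\alpha_j .$$

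Let $\chi_k$ indicate that a given step is a mistake at level $k$. By the above, the step that adds the loss of round $t$ increases $U(\omega)$ by at most
$$\ell^{(t)}(a^\star)+90\alpha_K+80\sum_k\alpha_k\chi_k .$$
An audit step increases it by at most $\tau_K\sum_k\chi_k$.

Let $G_k$ consist of the trajectories with at most $d_k+1$ mistakes in steps $n_0+1,\dots,n$. The inputs do not depend on $\omega$, so Lemma 4.2 applies. Lemma B.1(c) gives
$$\Phi(U')-\Phi(U)\le\sum_{t\in J'}\ell^{(t)}(a^\star)+90\alpha_KT+\sum_k(d_k+1)(80\alpha_k+\tau_K+3\Lambda\tau_k).$$
Finally, $80\alpha_k+\tau_K\le\Lambda\tau_k$. ∎

**Lemma B.3.** *The algorithm takes fewer than $N$ steps.*

*Proof.* Consider an audit step, and let $v=\tau_K\mathbf 1_{E(z)}$. Since $\sum_k\tau_K/\tau_k\le2$, Lemma B.1(b) gives $q_{U+uv}\ge e^{-2}q_U$ for $u\in[0,1]$. So the step raises $\Phi$ by at least $e^{-2}\tau_K\delta$. Each of the at most $T$ other steps lowers $\Phi$ by at most 30.

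If $N$ steps were taken, Lemma B.2 would give
$$(N-T)\,e^{-2}\tau_K\delta\le31T+B .$$
We have $\tau_K\ge1/(2T)$. Also $B\le2T^4$, because $d_k\le T$, $4\Lambda\le T$ and $1/\eta\le T^2$. Hence $N\le T^6/\delta$. This is false, since $N=\lfloor1/(4\delta^2)\rfloor$ and $\delta\le T^{-32}$. ∎

**Lemma B.4.** *Let $\theta,\theta',\nu$ be measures with $\|\theta\|_1,\|\theta'\|_1\le2W$.*

*(a) For $q=q_{U_r+s_r(\cdot,\theta)}$, we have $\mathbb E_q|s_r(\omega,\nu)-f(p_r(\omega),\nu)|\le62\delta\|\nu\|_1$.*

*(b) $\|X_r(\theta)-X_r(\theta')\|_1\le T\big(\|f(\cdot,\theta-\theta')\|_\infty+\delta\big)$.*

*(c) There are $e_r\ge0$ with $\sum_{r<T}e_r\le60HW$ such that $\Psi_r(\mu^{(r+1)}+\theta)\le\Psi_{r+1}(\theta)+e_r$ whenever $\|\theta\|_1\le W$.*

*Proof.* We use Lemma 4.4, which is proved independently in Section C.2, on a one-point window. With $\beta=60\eta W$ we have $7K\beta\le0.42$. So a perturbation of this size multiplies probabilities by at most 2.

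(a) By (2) and the audit's stopping condition, $q(E(z))\le2\delta$ for every $z$. The difference $s_r(\omega,z)-f(p_r(\omega),z)$ vanishes outside $E(z)$ and has magnitude at most 31.

(b) Move along the segment from $\theta$ to $\theta'$, and let $v=s_r(\cdot,\theta'-\theta)$. By Lemma B.1(b) and part (a),
$$\Big\|\frac{dq}{du}\Big\|_1\le\frac4{\tau_K}\mathbb E_q|v|\le8T\eta\big(\|f(\cdot,\theta-\theta')\|_\infty+248W\delta\big).$$
Now integrate, and use $8\eta\le1$ and $1984\eta W\le1$.

(c) Let $U'=U_r+s_r(\cdot,\mu^{(r+1)}+\theta)$ and $v=s_{r+1}(\cdot,\theta)-s_r(\cdot,\theta)$. Audits only increase $U$, so $\Psi_{r+1}(\theta)\ge\Phi(U'+v)$.

Let $n_r$ be the number of steps in round $r+1$. The function $v$ vanishes unless some expert changes its cell during these steps. By Lemma B.1(a), that event has $q_{U'}$-probability at most $2\gamma Kn_r$.

Moreover, $|v|\le60W$, and $v$ satisfies the hypothesis of Lemma 4.4 with $\beta=60\eta W$. By Lemma B.1(b),
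$$\Phi(U'+v)\ge\Phi(U')-240W\gamma Kn_r .$$
Take $e_r=240W\gamma Kn_r$, and use $\sum_rn_r\le N\le1/(4\gamma)$. ∎

### B.2 Proof of Lemma 4.3

The bound on the number of steps is Lemma B.3. Fix a delay $j\in[W]$, and let $\xi_t=\|\ell^{(t)}-\hat\ell^{(t)}\|_\infty$. By Lemma C.3 below, $\|\hat\mu^{(t)}\|_1\le2H$. So every argument of $X_r$ that follows has norm at most $2W$.

Let $t>j$ and $r=t-j$. We apply Lemma B.4(b), and then Lemmas B.4(a) and B.1(b):
$$\begin{aligned}\ell^{(t)}(y_r^{(t)})&\le\int_0^1f\big(X_r(\theta_{r,t-1}+u\mu^{(t)}),\mu^{(t)}\big)\,du+T(\xi_t+\delta)\\&\le\Psi_r(\theta_{r,t})-\Psi_r(\theta_{r,t-1})+62\delta+T(\xi_t+\delta).\end{aligned}$$
Define $Q_t=\Psi_{t-j+1}(\theta_{t-j+1,t})$. By Lemma B.4(c),
$$\ell^{(t)}(y_{t-j}^{(t)})\le Q_t-Q_{t-1}+e_{t-j}+62\delta+T(\xi_t+\delta).\tag{4}$$
Also, $|Q_t-\Phi(U_{t-j+1})|\le30W$.

Let $J=[t_1,t_2]$. Its first $j$ rounds cost at most $W$. If any rounds remain, sum (4) over $t_1+j\le t\le t_2$. The $Q$-terms telescope to at most
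$$\Phi(U_{t_2-j+1})-\Phi(U_{t_1})+60W .$$
By Lemma B.2 and the nonnegativity of losses, for every $a^\star$,
$$\sum_{t\in J}\ell^{(t)}(y^{(t)}_{t-j})\le\sum_{t\in J}\ell^{(t)}(a^\star)+B+61W+60HW+1+T\sum_{t=1}^T\xi_t .$$
Averaging over $j\sim\kappa$ proves the lemma. ∎

## C Proofs for Section 4.4

### C.1 Preliminary lemmas

**Lemma C.1.** *For real sequences, $\|uv\|_I\le\|u\|_I\|v\|_I$. For sequences of reals or measures, with $I'$ denoting $I$ without its last point,*
$$\|u\|_I\le\max_t\|u^{(t)}\|_1+H^2\|\mathrm D_1u\|_{I'},\qquad\|u\|_I\le e^2H^{2H}\max_t\|u^{(t)}\|_1 .$$

*Proof.* The first claim follows from the Leibniz rule
$$(\mathrm D_h(uv))^{(t)}=\sum_j\binom hj(\mathrm D_ju)^{(t)}(\mathrm D_{h-j}v)^{(t+j)}.$$
The second uses $h!\ge(h-1)!$. The third uses $\|(\mathrm D_hu)^{(t)}\|_1\le2^h\max_{t'}\|u^{(t')}\|_1$. ∎

**Lemma C.2.** *Let $\rho_1,\dots,\rho_n$, with $n\le m$, be independent random real sequences on $I$. Suppose $\mathbb E\rho_l=1$ and $\|\rho_l-1\|_I\le(m(H+1))^{-1/2}$. Then $\mathbb E\|\prod_l\rho_l\|_I\le\sqrt{e(H+1)}$.*

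*Proof.* The sequences on $I$ form a space of dimension at most $H+1$. By John's ellipsoid theorem, it has an inner-product norm with $|u|\le\|u\|_I\le\sqrt{H+1}\,|u|$.

Let $M_l=\rho_1\cdots\rho_l$. The increment $M_{l-1}(\rho_l-1)$ has conditional mean zero. By Lemma C.1, it satisfies $|M_{l-1}(\rho_l-1)|\le|M_{l-1}|/\sqrt m$. Hence $\mathbb E|M_l|^2\le(1+1/m)\,\mathbb E|M_{l-1}|^2$. Since $|M_0|\le1$, we get $\mathbb E|M_n|^2\le e$. ∎

**Lemma C.3.** *We have $|c_j|\le2$ for all $j$. For every real sequence $u$,*
$$\Big|u^{(t)}-\sum_{j=1}^Hc_ju^{(t-j^2)}\Big|\le H!\max_{t-H^2\le t'\le t-H}\big|(\mathrm D_Hu)^{(t')}\big| .$$

*Proof.* Evaluating the product gives $|c_j|=2(H!)^2/((H-j)!\,(H+j)!)\le2$.

The sum is the value at $t$ of the polynomial that interpolates $u$ at the nodes $t-j^2$. By Newton's remainder formula, the error has magnitude $(H!)^2\,\big|u[t,t-1,t-4,\dots,t-H^2]\big|$, where brackets denote divided differences.

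If integer nodes $t_0<\dots<t_H$ omit an integer $y\in(t_0,t_H)$, then
$$(t_H-t_0)\,u[t_0,\dots,t_H]=(y-t_0)\,u[t_0,\dots,t_{H-1},y]+(t_H-y)\,u[y,t_1,\dots,t_H].$$
By induction on $t_H-t_0$, each divided difference is thus a convex combination of divided differences at consecutive integers. These equal $(\mathrm D_Hu)^{(t')}/H!$. ∎

### C.2 Proof of Lemma 4.4

Write $(U+v)_{[k]}=U_{[k]}+\sum_{j\le k}v_j+b_k$. Then $b_K=0$, and
$$b_{k-1}=-\tau_k\ln\mathbb E_{q_U}\big[e^{-(v_k+b_k)/\tau_k}\,\big|\,\omega_{<k}\big].$$
Suppose $\|b_k\|_I\le2\beta\tau_k$ for all $\omega$. The norm is submultiplicative, so we may bound the power series of $\exp$ and $\ln$ term by term. The conditional expectation is within $e^{3\beta}-1$ of 1 in $\|\cdot\|_I$. Since $\beta\le1/20$, this gives
$$\|b_{k-1}\|_I\le-\tau_k\ln(2-e^{3\beta})\le4\beta\tau_k=2\beta\tau_{k-1}.$$
So the supposed bound holds for every $k$. Finally,
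$$\ln\frac{q_{U+v}}{q_U}=\sum_{k=1}^K\frac{b_{k-1}-v_k-b_k}{\tau_k},$$
and each summand has norm at most $7\beta$. ∎

### C.3 Proof of Lemma 4.5

Let $\bar\mu_i^{(t)}=P_i(x_{-i}^{(t)})$. The player does not observe this distribution, but $f_i(\cdot,\bar\mu_i^{(t)})=\ell_i^{(t)}$. It suffices to prove that
$$\|\bar\mu_i\|_I\le2\sqrt H\quad\text{for all }i\text{ and all windows }I=\{t_0,\dots,t_0+h\}\text{ with }t_0+h\le T.\tag{5}$$
Indeed, the order-$H$ term of (5) gives the lemma.

We use induction on $h$. For $h=0$ the norm is 1. Let $1\le h\le H$, and assume (5) for shorter windows. In Steps 1–3 we fix a player and drop her index.

**Step 1: an idealized strategy.** Define $\bar\theta_{r,t}$ and $\bar y_r^{(t)}$ like $\theta_{r,t}$ and $y_r^{(t)}$, with the same snapshots but with $\bar\mu$ in place of $\mu$. When $t-r\le W+H$, the arguments of $X_r$ have norm at most $W+3H\le2W$. So Lemma B.4(b) gives $\|y_r^{(t)}-\bar y_r^{(t)}\|_1\le T\delta$.

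For $t\in I$, let $\kappa^{(t)}\in\Delta([W])$ be proportional to $\varphi(j+t-t_0)$, and set
$$\bar x^{(t)}=\sum_{j=1}^W\kappa^{(t)}(j)\,\bar y^{(t)}_{t_0-j}.$$
As functions of the delay, the weights in $x^{(t)}$ and $\bar x^{(t)}$ are the normalizations of $\varphi$ on $[W]$ and on $[W]+(t-t_0)$. Both sets contain $W/2$, where $\varphi=1$. They differ in at most $2H$ points, at each of which $\varphi\le\delta$. So the weights differ by at most $4H\delta$ in $\ell_1$, and
$$\|x^{(t)}-\bar x^{(t)}\|_1\le2T\delta.\tag{6}$$

**Step 2: gaining one order.** For $u\in[0,1]$ and $t\in I$, let
$$\vartheta_u^{(t)}=\sum_{t'=t_0}^{t-1}\bar\mu^{(t')}+u\sum_{l=1}^Hc_l\,\bar\mu^{(t-l^2)} .$$
The sequence $\mathrm D_1\vartheta_u$ is a combination of shifts of $\bar\mu$, with coefficients of total magnitude at most $1+4H$. It is indexed by a shorter window. By Lemma C.1 and the inductive hypothesis,
$$\|\vartheta_u\|_I\le3H+H^2(1+4H)\cdot2\sqrt H\le9H^{7/2}.\tag{7}$$

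**Step 3: applying the chain rule.** Draw $j\sim\kappa$ and a uniform $u\in[0,1]$, and put $r=t_0-j$. If $r\ge1$, let $U=U_r+s_r(\cdot,\bar\theta_{r,t_0-1})$, draw $\omega\sim q_U$, and define
$$p=p_r(\omega),\qquad\rho^{(t)}=\frac{\kappa^{(t)}(j)}{\kappa(j)}\cdot\frac{q_{U+s_r(\cdot,\vartheta_u^{(t)})}(\omega)}{q_U(\omega)} .$$
If $r\le0$, let $p=a^0$ and omit the second factor. Then $\mathbb E\rho^{(t)}=1$ and $\bar x^{(t)}=\mathbb E[\rho^{(t)}p]$, where $p$ does not depend on $t$.

By (2), (7) and Lemma 4.4, the logarithm of the second factor has norm at most
$$7H\cdot30\eta\cdot9H^{7/2}\le10^{-4}/\sqrt{mH}.$$

For the first factor, observe that $\kappa^{(t)}(j)\propto\kappa(j)e^{-v^{(t)}(j)}$, where $v^{(t)}(j)=32\Lambda(t-t_0)(j/W-1/2)/W$. Using $\ln H\le\sqrt H$,
$$\|v(j)\|_I\le32\Lambda H^2/W\le0.016/\sqrt{mH}.$$
Apply Lemma 4.4 with one level of temperature 1. It bounds the norm of the logarithm of the first factor by $0.112/\sqrt{mH}$.

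Altogether $\|\ln\rho\|_I\le1/(4\sqrt{mH})$. Therefore
$$\|\rho-1\|_I\le e^{1/(4\sqrt{mH})}-1\le(m(H+1))^{-1/2}.$$
For a player who always plays $a^0$, take $\rho=1$ and $p=a^0$.

**Step 4: combining the opponents.** Make the draws of Step 3 independently for all $i'\ne i$. Then
$$\bigotimes_{i'\ne i}\bar x_{i'}^{(t)}=\mathbb E\Big[\prod_{i'\ne i}\rho_{i'}^{(t)}\cdot\bigotimes_{i'\ne i}p_{i'}\Big].$$
By Lemma C.2, this sequence has norm at most $\sqrt{e(H+1)}$. By (6), it is within $2mT\delta$ of $x_{-i}^{(t)}$ at each $t$. Lemma C.1 and $H\ge16$ now give
$$\|x_{-i}\|_I\le\sqrt{e(H+1)}+2e^2mT\delta H^{2H}\le\sqrt{e(H+1)}+1\le2\sqrt H .$$
The linear map $P_i$ does not increase $\|\cdot\|_1$, so (5) follows. ∎

### C.4 Completing the proof of Theorem 3.1

The cases $W>T$ and $d_1>T$ were handled in Section 4. By Lemmas 4.5 and C.3, and since $H!/H^H\le2^{1-H}$,
$$\|\ell^{(t)}-\hat\ell^{(t)}\|_\infty\le2\sqrt H\,(H!/H^H)^2\le8\sqrt H/T^2 .$$
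So Lemma 4.3 gives $\mathrm{Reg}_J\le B+70HW+8\sqrt H$.

It remains to bound $B$. For $k\le K$ and $\alpha\in(\alpha_{k+1},\alpha_k]$, we have $\min\{\mathrm{sfat}_\alpha(f),T\}\ge d_k$. Hence $\sum_{k\le K}\alpha_kd_k\le2\mathcal S_T(f)$.

If $K=H$, then $\alpha_KT\le1$. Otherwise $d_{K+1}>T$, so $\alpha_KT\le2\mathcal S_T(f)$.

Finally, $\Lambda/\eta=O(\sqrt m\,H^6\log H)$ and $HW=O(\sqrt m\,H^5)$. The theorem follows. ∎

## D Proof of the lower bound

Let $b_k=\sup\{\alpha\in(0,1]:d(\alpha)\ge k\}$, with $\sup\emptyset=0$. Then $\int_0^1\min\{d(\alpha),T\}\,d\alpha=\sum_{k=1}^Tb_k$. Put $w_k=b_{k+1}/3$.

A *node* is a sequence of at most $T+1$ reals. Player 1 owns the odd positions in $[T+1]$, and player 2 owns the even ones. A *pointer table* $\phi_i$ assigns a real number to each node of length $k-1$, for each position $k$ owned by $i$. An action $a\in\mathbb R^{T+1}$ *obeys* $\phi_i$ if $a_k=\phi_i(a_{<k})$ at all such positions. Exactly one action $a^\star$ obeys both tables.

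When player $i$ plays $a$ and her opponent plays $a'$, her loss is defined as follows.

- If $a$ disobeys $\phi_i$, the loss is 1.
- If both $a$ and $a'$ obey $\phi_i$, the loss is 0.
- Otherwise, let $k$ be the first position at which $a'$ disobeys $\phi_i$. Call the node $(a'_{<k},\phi_i(a'_{<k}))$ the *target* of $a'$. The loss is 0 if $a$ begins with the target, and $w_k$ if it does not.

Thus $\mathcal L_i$ depends only on $\phi_i$.

**Lemma D.1.** *For all $\alpha$, $\mathrm{sfat}_\alpha(\mathcal L_i)\le d(\alpha)$.*

*Proof.* Take an $\alpha$-shattered tree of depth $n$, and let $a$ realize its leftmost path. Any action that turns left at the root has loss less than 1 there, so it obeys $\phi_i$.

At each of the $n-1$ later vertices of the path, both turns are therefore realized by obedient actions. So the vertex has a target, whose length $k$ satisfies $w_k\ge\alpha$. The actions turning left begin with this target, and those turning right do not.

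It follows that these targets are distinct prefixes of $a$. Hence $n-1\le|\{k:w_k\ge\alpha\}|$. Since $w_k\ge\alpha$ implies $d(\alpha)\ge k+1$, we conclude that $n\le d(\alpha)$. ∎

**Lemma D.2.** *Suppose each player plays a pure action that differs from $a^\star$ within the first $t+1$ positions. Then their two losses sum to at least $w_{t+1}$ more than the two losses obtained by deviating unilaterally to $a^\star$.*

*Proof.* Suppose first that some player disobeys her own table. Her loss is 1, while each deviation loses at most $1/3$. The difference is at least $1/3\ge w_{t+1}$.

Otherwise, player 1's action first leaves $a^\star$ at an even position $k$, and player 2's action first leaves it at an odd position $k'$. The two targets are $a^\star_{\le k}$ and $a^\star_{\le k'}$, so both deviations have loss 0. The player who leaves $a^\star$ earlier misses her target, and she loses $w_{\max\{k,k'\}}\ge w_{t+1}$. ∎

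**Lemma D.3.** *For any dynamics as in Theorem 3.2, there are tables $\phi_1,\phi_2$ with the following property. For every $t\in[T]$, no action in the support of $x_1^{(t)}$ or $x_2^{(t)}$ agrees with $a^\star$ at position $t+1$.*

*Proof.* For $j\in[T+1]$, the *sender* at stage $j$ is the player who does not own position $j$. Her message $M_j$ lists her strategies in rounds $1,\dots,\min\{j,T\}$. It is determined by her table and $M_{j-1}$, where $M_0$ is empty.

Call a set of player $i$'s tables *full at a node $v$* if every assignment of reals to her nodes that begin with $v$ extends to a table in the set. A full set is nonempty.

We construct nodes $v_j$ of length $j$ and shrinking sets $Y_1,Y_2$ of tables. After stage $j$, both sets are full at $v_j$. Moreover, all pairs in $Y_1\times Y_2$ produce the same $M_1,\dots,M_j$ and have $a^\star_{\le j}=v_j$. Initially $v_0$ is empty and $Y_i$ contains all tables.

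At stage $j$, let $i$ be the sender. Let $Y^M$ be the set of tables in $Y_i$ that send $M$. Strategies have finite support, so there are at most continuum many messages $M$. Partition $\mathbb R$ into continuum many infinite sets, and assign a different one to each $M$. From the set assigned to $M$, choose a real $u(M)$ that is not the $j$th coordinate of any action appearing in $M_{j-1}$ or $M$.

We claim that some $Y^M$ is full at $(v_{j-1},u(M))$. If not, choose for each $M$ an assignment below $(v_{j-1},u(M))$ that no table in $Y^M$ extends. These subtrees are disjoint, and $Y_i$ is full at $v_{j-1}$. So some $\phi\in Y_i$ extends all the chosen assignments. But $\phi$ lies in some $Y^M$, a contradiction.

Take such an $M$. Set $v_j=(v_{j-1},u(M))$ and replace $Y_i$ by $Y^M$. Restrict the other player's set to the tables that map $v_{j-1}$ to $u(M)$; this set is still full at $v_j$. The invariant is preserved.

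After stage $T+1$, pick any pair in $Y_1\times Y_2$. Both strategies of round $t$ appear in $M_t$ and $M_{t+1}$. So the choice made at stage $t+1$ gives the stated property. ∎

**Proof of Theorem 3.2.** Take the game given by Lemma D.3. By Lemma D.1, it has the required dimensions. Average Lemma D.2 over the strategies of round $t$ and sum over $t$:
$$\mathrm{Reg}_{1,[T]}+\mathrm{Reg}_{2,[T]}\ge\sum_{t=1}^Tw_{t+1}=\frac13\sum_{k=3}^{T+2}b_k\ge\frac13\Big(\int_0^1\min\{d(\alpha),T\}\,d\alpha-2\Big).\qquad∎$$
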